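# A sharp tolerance threshold for parallel methods in sparse linear feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobi code of Kallio, Ruszczyński and Salo accepts a constraint when its residual is below a fraction $\phi$ of the total magnitude of its terms, or below a floor $\sigma$. We ask how many parallel iterations any method needs to pass this test. We consider feasible problems with bounded nonnegative variables and at most $M\ge3$ nonzeros per row, counting the right-hand side. The answer changes at $\phi=1-2/M$. Above this value a damped Jacobi iteration succeeds in $O(\log W)$ steps, whatever the size of the problem, where $W$ is the ratio of the largest possible term to $\sigma$. Below it, every method with one processor per row and per column and with short messages needs $n^{\Omega(1)}$ steps in the worst case. This bound is unconditional and holds for coefficients $0,\pm1$ and $W\le n$; columns are not restricted. Unless PSPACE = EXP, the same threshold governs polylogarithmic time for general deterministic parallel algorithms on problems with $W\le n$. With messages of unlimited length the threshold disappears.

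**Keywords:** Large-Scale Linear Programming, Parallel Computing, Sparsity, Backward Error, Lower Bounds.

## 1. Introduction

This paper concerns the parallel solution of the linear programming problem

$$\min c^Tx,\qquad Ax=b,\qquad l\le x\le u, \tag{1.1}$$

where $A$ is a sparse $m\times n$ matrix. We assume throughout that (1.1) is feasible, that $l\ge0$ and that $u$ is finite.

Kallio, Ruszczyński and Salo [9] assign a processor to every row and every column of $A$. Their stepsizes are governed by the numbers of nonzeros in the rows, and in their experiments the parallel time grows very slowly with the size of the problem. These times refer to a particular stopping test. Its primal part requires that

$$\Big|b_i-\sum_j a_{ij}x_j\Big|\le\max\big(\sigma,\ \phi\,Q_i(x)\big),\qquad Q_i(x)=|b_i|+\sum_j|a_{ij}x_j|, \tag{1.2}$$

for every row $i$. Here $\phi\in(0,1)$ is the relative tolerance and $\sigma>0$ is the minimum tolerance. (The code also smooths the tolerances over the iterations, which we omit.) We call a point $l\le x\le u$ *accepted* if it satisfies (1.2). For $c=0$ and zero prices the dual part of the test holds automatically.

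Can sparsity guarantee, for this or any other method, that an accepted point is found in a number of iterations almost independent of size? Let $M$ bound the number of nonzeros in each row of $(A,b)$, and let the *range* $W\ge2$ satisfy $|a_{ij}|u_j\le\sigma W$ for all $i,j$. We show that for $M\ge3$ and $W\le n$ the answer is yes if $\phi>1-2/M$, and no if $\phi<1-2/M$.

Section 2 defines the class of methods and reviews earlier work. In Section 3 we give a method which needs $O(\log W)$ iterations for fixed $M$ and $\phi>1-2/M$. It uses only the fact that each term on one side of an equation is bounded by the sum on the other side.

Sections 4 and 5 show that this simple method reaches the limit of what can be done quickly. For every fixed $\phi<1-2/M$, all methods of the class with short messages need polynomially many iterations. For instance, with three terms per row and the tolerance $\phi=0.01$ of [9], they need $n^{1/17}$ iterations on some problems of arbitrarily large size. These problems have some long columns. If columns are also limited to three nonzeros, we obtain a polynomial lower bound for $\phi$ of order $1/\log n$.

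In Section 6 we vary the model of computation. With unlimited messages, a logarithmic number of iterations suffices for every fixed $\phi$. So the lower bound is not caused by information having to travel far through the matrix. On a general parallel computer the threshold reappears at the same place, under a standard complexity assumption.

## 2. Preliminaries

We split row $i$ into two nonnegative sides,

$$S_i^+(x)=\max(-b_i,0)+\sum_{j:\,a_{ij}>0}a_{ij}x_j,\qquad S_i^-(x)=\max(b_i,0)+\sum_{j:\,a_{ij}<0}|a_{ij}|x_j .$$

Together they have at most $M$ terms. Both are nondecreasing in $x$. For $x\ge0$ and $0\le\lambda\le1$ they satisfy $S_i^\pm(\lambda x)\ge\lambda S_i^\pm(x)$. The residual of the row is $|S_i^+-S_i^-|$, and $Q_i=S_i^++S_i^-$. Put

$$K=\frac{1+\phi}{1-\phi},\qquad\text{so that}\qquad \phi>1-\frac2M\iff K>M-1 .$$

The inequality $S^+-S^-\le\phi(S^++S^-)$ is the same as $S^+\le KS^-$. Hence a point of the box is accepted if, for all $i$ and both choices of sign,

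$$S_i^\pm(x)\le\max\big(KS_i^\mp(x),\ \sigma\big). \tag{2.1}$$

Conversely, when $\sigma\le1$, every accepted point satisfies

$$S_i^\pm(x)\le KS_i^\mp(x)+1 . \tag{2.2}$$

A *Jacobi-type method with word length $B$* has one processor for each row and each column. Rows and columns carry distinct labels of $O(\log n)$ bits. A processor initially knows the data of its own row or column, including the labels of the positions of its nonzeros. It also knows $m,n,M,W,\phi$ and $\sigma$. In one *round*:

- every processor sends a $B$-bit word across each of its nonzeros;
- every processor submits one more $B$-bit word; these words are combined by a commutative and associative operation on $B$-bit words, and the result is announced to all.

Memory and local computation are unlimited, and the processors may share random bits. At the end, the processor of column $j$ outputs $x_j$.

This is the CONGEST model on the graph of $A$, strengthened by a global reduction. In finite precision, an iteration of the code of [9] takes a bounded number of rounds, including its line search. So does an iteration of any method built from a bounded number of products with $A$, $A^T$, $|A|$ and $|A|^T$, componentwise operations and inner products.

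The relative part of (1.2) is the backward error criterion of Oettli and Prager [17]. For problems with nonnegative coefficients, such accuracy can be reached in parallel time polynomial in $1/\phi$ and the logarithm of the size. Luby and Nisan [12] proved this for packing and covering problems, and Young [22] for mixed ones. Recently Bernstein, Gupta and Wang [1] obtained such a bound for mixed problems in the CONGEST model; see also [20]. Our lower bounds show that this result does not extend to coefficients of both signs, even if a factor polynomial in $\log W$ is allowed.

General linear programming is P-complete [4], and so is approximating its optimal value [15, 18]. Kalai, Raz and Regev [8] used no-signalling proofs to obtain hardness of approximation even for a fixed polyhedron. These results concern the value of a problem with exact constraints. Here every constraint may be violated by a constant factor. Since $W\le n$, the data cannot grow exponentially to offset the errors that accumulate along a long chain of constraints.

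Our unconditional bound rests on the *pointer chasing* problem. Two players hold functions $f_A,f_B:\{1,\dots,N\}\to\{1,\dots,N\}$, respectively. Put $p_0=1$ and $p_t=f_t(p_{t-1})$, where $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. The players must find the parity of $p_T$. The following is Theorem 1.2 of Mao, Yang and Zhang [14], which sharpens bounds of Nisan and Wigderson [16] and Yehudayoff [21].

**Proposition 1.** *Consider a deterministic protocol with at most $T-1$ alternating messages, the first sent by the holder of $f_A$. If it finds the parity of $p_T$ with probability at least $2/3$ for uniformly random $f_A,f_B$, then it transmits $\Omega(N/T)$ bits.*

## 3. A method for large tolerances

Assume that $K>M-1$. Choose $\tau$ with $\sqrt{(M-1)/K}\le\tau<1$ and put $\epsilon=(1-\tau)\sigma/M^2$.

**The Damped Propagation Method**

**Initialization.** Set $\xi^0=x^0=u$ and $\nu=0$.

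**Row Phase.** For each $i$, round every term of $S_i^+(\xi^\nu)$ and $S_i^-(\xi^\nu)$ up to a multiple of $\epsilon$. Call the resulting sums $\tilde S_i^+$ and $\tilde S_i^-$.

**Column Phase.** For each $j$ set

$$\xi_j^{\nu+1}=\min\Big\{\xi_j^\nu,\ \min_{i:\,a_{ij}>0}\frac{\tilde S_i^-}{a_{ij}},\ \min_{i:\,a_{ij}<0}\frac{\tilde S_i^+}{|a_{ij}|}\Big\}, \tag{3.1}$$

$$x_j^{\nu+1}=\max\big(\xi_j^{\nu+1},\ \tau x_j^\nu\big). \tag{3.2}$$

Increase $\nu$ by one and return to the Row Phase.

Step (3.1) is a weak form of the bound propagation used in presolving. Parallel propagation can be slow, because a change may cascade through the rows one at a time [19]. Step (3.2) makes it unnecessary to wait for the cascade to end. Taking a discounted maximum over an orbit is a device from nonlinear Perron–Frobenius theory; see [6].

**Theorem 1.** *Let $M\ge2$ and $\phi>1-2/M$. Then $x^\nu$ is accepted for every*

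$$\nu\ge\frac{\ln\big(MW/(1-\tau)\big)}{\ln(1/\tau)} . \tag{3.3}$$

*An iteration takes two rounds with word length $O(\log(MW/(1-\tau)))$.*

*Proof.* Let $x^*$ be feasible. If $x^*\le\xi^\nu$ and $a_{ij}>0$, then

$$a_{ij}x_j^*\le S_i^+(x^*)=S_i^-(x^*)\le S_i^-(\xi^\nu)\le\tilde S_i^- .$$

The case $a_{ij}<0$ is symmetric. By induction, $l\le x^*\le\xi^\nu\le x^\nu\le u$ for all $\nu$.

Fix $\nu$ satisfying (3.3), and fix a row $i$. We claim that each term of $S_i^+(x^\nu)$ is at most

$$\tau^{-1}S_i^-(x^\nu)+M\epsilon. \tag{3.4}$$

The constant term is at most $S_i^+(x^*)=S_i^-(x^*)\le S_i^-(x^\nu)$. For the other terms, (3.2) gives

$$x_j^\nu=\max_{0\le\mu\le\nu}\tau^{\nu-\mu}\xi_j^\mu .$$

Let $a_{ij}>0$. For $\mu=0$, (3.3) yields $\tau^\nu a_{ij}u_j\le\tau^\nu\sigma W\le M\epsilon$. For $\mu\ge1$ we use (3.1) and the inequality $\tau^{\nu-\mu+1}\xi^{\mu-1}\le x^\nu$ to get

$$\tau^{\nu-\mu}a_{ij}\xi_j^\mu\le\tau^{\nu-\mu}S_i^-(\xi^{\mu-1})+M\epsilon\le\tau^{-1}S_i^-(x^\nu)+M\epsilon .$$

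This proves the claim.

Either $S_i^+$ has at most $M-1$ terms, or it has $M$ terms and $S_i^-$ vanishes identically. In both cases (3.4) gives

$$S_i^+(x^\nu)\le\frac{M-1}{\tau}S_i^-(x^\nu)+M^2\epsilon\le\tau KS_i^-(x^\nu)+(1-\tau)\sigma\le\max\big(KS_i^-(x^\nu),\sigma\big).$$

The same holds with the signs exchanged, so (2.1) is satisfied.

Finally, feasibility implies $|b_i|\le M\sigma W$. The columns send rounded terms and the rows return rounded sums. All these numbers are multiples of $\epsilon$ not exceeding $2M\sigma W+M\epsilon$, which gives the word length. ∎

## 4. Linear programs for systems of claims

In this section $M\ge3$ and $\phi<1-2/M$. Thus

$$\theta=\frac{\ln K}{\ln(M-1)}<1 .$$

Suppose that $q$ variables are added up in a tree of rows, $M-1$ at a time. An accepted point can understate the total by a factor of about $q^\theta$. This factor is large, but it is much smaller than $q$. A bound on the total therefore still forces some summand to be small. We shall use this gain to pay for all other errors.

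Let $T=2^k$, where $k\ge2$, and let $q\ge2$ and $d\ge1$ be integers. A *system of claims* consists of disjoint finite sets $V_0,\dots,V_T$, whose elements are either true or false, together with a family of *arguments*. An argument at level $t\ge1$ has a conclusion $v\in V_t$ and a list of $q$ premises $v_1,\dots,v_q\in V_{t-1}$, with repetitions allowed. We require the following.

- **(a)** $V_0=\{\top,\bot\}$, where $\top$ is true and $\bot$ is false. Also $V_T=\{o_0,o_1\}$, and exactly one of these two claims is true.
- **(b)** Each true claim outside $V_0$ is the conclusion of an argument whose premises are all true.
- **(c)** In an argument with a false conclusion, at most $d$ of the $q$ premises are true.

Such systems describe interactive proofs in the style of [7, 13]. Below we combine them with a repeated halving of the interval $[0,T]$, an idea used in the refereed games of Feige and Kilian [5].

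We associate with the system a problem (1.1) in which $c=0$ and all variables lie in $[0,dq]$. Call $[s,t]$ *dyadic* if it arises from $[0,T]$ by zero or more halvings and has length at least one. For every dyadic $[s,t]$, $v\in V_t$ and $v'\in V_s$ there is a variable $y(v,v')$. There are three kinds of rows.

*The top row* is

$$y(o_0,\top)+y(o_1,\top)=q. \tag{4.1}$$

*Triangle rows.* Take a dyadic $[s,t]$ of length at least two, and claims $v\in V_t$, $v'\in V_{(s+t)/2}$ and $v''\in V_s$. For each such choice introduce two new variables $z,\zeta$ and the rows

$$z=y(v,v')+y(v',v''),\qquad z=y(v,v'')+\zeta . \tag{4.2}$$

*Tree rows.* Fix a rooted tree with $q$ leaves and height at most $h=\lceil\log_{M-1}q\rceil$, in which each inner node has between $2$ and $M-1$ children. It is obtained by splitting the leaves recursively into nearly equal groups, and it has fewer than $2q$ nodes. Each argument $(v;v_1,\dots,v_q)$ receives its own copy of this tree, with a new variable $w_\alpha$ for each node $\alpha$. The rows are

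$$w_\alpha=y(v,v_r)\quad\text{at the $r$th leaf},\qquad w_\alpha=\sum_{\alpha'\text{ a child of }\alpha}w_{\alpha'}\quad\text{at an inner node}. \tag{4.3}$$

All entries of $A$ are $0$ or $\pm1$, each row has at most $M$ terms, and $m\le n$. The problem is written down from the arguments alone, without knowing which claims are true.

**Lemma 1.** *Problem (4.1)–(4.3) is feasible.*

*Proof.* Set $y(v,v')=q$ if $v$ is false and $v'$ is true, and $y(v,v')=0$ otherwise. Then (4.1) holds by (a).

In (4.2) the two summands of the first row cannot both equal $q$, so $z\le q$. If $y(v,v'')=q$, one of them does equal $q$, whichever truth value $v'$ has. Hence $0\le\zeta\le q$.

The rows (4.3) determine the variables $w_\alpha$. They vanish if the conclusion is true. Otherwise they are at most $dq$, by (c). ∎

**Lemma 2.** *Suppose that*

$$q^{1-\theta}\ge2K^3(d+4)(2K^2)^k. \tag{4.4}$$

*If $o_\beta$ is the true claim in $V_T$, then every point of the box which satisfies (2.2) has*

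$$y(o_\beta,\top)<y(o_{1-\beta},\top).$$

*Proof.* Consider the tree of an argument $(v;v_1,\dots,v_q)$. Let $\alpha$ be a node whose subtree has height $g$ and contains $n_\alpha$ nodes. Then

$$\sum_{r\text{ a leaf of this subtree}}y(v,v_r)\le K^{g+1}(w_\alpha+n_\alpha).$$

At a leaf this follows from (2.2). At an inner node it follows by induction, because (2.2) gives $\sum_{\alpha'}w_{\alpha'}\le Kw_\alpha+1$, and $n_\alpha=1+\sum_{\alpha'}n_{\alpha'}$.

At the root we have $w_\alpha\le dq$ and $n_\alpha<2q$. Moreover $K^h\le Kq^\theta$. Dividing by $q$, we find that every argument has a premise $v_r$ with $y(v,v_r)\le K^2q^\theta(d+2)$. Consequently

$$y(v,v_r)+2\le K^2q^\theta(d+4). \tag{4.5}$$

Now put $v^T=o_\beta$. Given a true claim $v^t$ with $t\ge1$, take an argument for it as in (b), and let $v^{t-1}$ be a premise satisfying (4.5). All the claims $v^t$ are true, so $v^0=\top$.

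Applying (2.2) to both rows in (4.2), we get

$$y(v,v'')\le K^2\big(y(v,v')+y(v',v'')\big)+K+1.$$

Since $K+3\le4K^2$, this implies

$$y(v,v'')+2\le K^2\big[(y(v,v')+2)+(y(v',v'')+2)\big].$$

By induction on $i$, every dyadic interval $[s,t]$ of length $2^i$ therefore satisfies

$$y(v^t,v^s)+2\le(2K^2)^iK^2q^\theta(d+4).$$

For $i=k$, condition (4.4) gives $y(o_\beta,\top)+2\le q/(2K)$.

If $y(o_{1-\beta},\top)\le y(o_\beta,\top)$, then (2.2) for the top row yields

$$q\le2Ky(o_\beta,\top)+1\le q-4K+1<q,$$

a contradiction. ∎

## 5. The number of iterations for small tolerances

We now encode pointer chasing as a system of claims. A claim specifies only one value of a polynomial that represents the pointer. There are thus far fewer claims than pointers, and the parts of the matrix belonging to the two players meet in few nonzeros. Simulating a network across such a cut is a standard technique; see [3].

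**Theorem 2.** *Fix $M\ge3$, $0<\phi<1-2/M$ and $0<\sigma\le1$, and put*

$$\gamma=\frac{1-\theta}{15\,(1+2\log_2K)} .$$

*For infinitely many $n$ there is a family of feasible problems (1.1) with the following properties.*

*(a) Each problem has $n$ columns, $m\le n$ rows, $c=0$, $l=0$, integer $b$ and $u$, entries $a_{ij}\in\{0,\pm1\}$, at most $M$ terms per row, and $W\le n$.*

*(b) Let a Jacobi-type method with word length $B\le n^{1/15}$ return, within $R$ rounds and with probability at least $2/3$, an accepted point for each member of the family. Then $R\ge n^\gamma$.*

*Proof.* Let $d=10$, let $T=2^k$ be large, and let $q$ be the least prime satisfying (4.4). By Bertrand's postulate,

$$T\le q\le CT^\kappa,\qquad\kappa=\frac{1+2\log_2K}{1-\theta}, \tag{5.1}$$

where $C$ depends only on $M$ and $\phi$.

Put $N=q^{11}$. Identify $\{1,\dots,N\}$ with the polynomials of degree at most $10$ over the field $\mathbb F_q$, so that $p_0=1$ becomes the zero polynomial. Given $f_A$ and $f_B$, define the claims as follows.

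- For $0<t<T$, the set $V_t$ consists of the $q^2$ statements "$p_t(r)=a$", where $r,a\in\mathbb F_q$.
- The claim $o_\beta$ says that $p_T$, as an integer, has parity $\beta$.
- A statement "$p_0(r)=a$" is identified with $\top$ if $a=0$, and with $\bot$ otherwise.

For $1\le t<T$ there is one argument for each $r\in\mathbb F_q$ and each polynomial $p$ of degree at most $10$. Its conclusion is "$p_t(r)=(f_t(p))(r)$". Its premises are "$p_{t-1}(r')=p(r')$" for $r'\in\mathbb F_q$. At level $T$ there is one argument for each $p$. It has premises of the same form, and it concludes that $p_T$ has the parity of $f_T(p)$.

Taking $p=p_{t-1}$ proves condition (b) of Section 4. If a conclusion is false, then $p\ne p_{t-1}$, and these two polynomials agree at no more than $10$ points. This proves (c).

Our family consists of the problems (4.1)–(4.3) for all pairs $f_A,f_B$. They are feasible by Lemma 1. Their dimensions, and the natural labels of their rows and columns, do not depend on the pair. There are at most $2Tq^4$ variables $y$, at most $Tq^6$ pairs of triangle rows, and at most $Tq^{12}$ trees. Hence, for large $T$,

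$$q^{12}\le n\le3Tq^{13}\le3q^{14}\le q^{15}. \tag{5.2}$$

We may take $W=10q/\sigma\le n$, which completes the proof of (a). By (5.2), $B\le q$.

Suppose that a method as in (b) has $R<T/2$. We may assume $R=T/2-1$. Give the holder of $f_A$ the following processors:

- the rows and columns of all trees at odd levels;
- the columns $y(v,v')$ with $v\in V_t$, $v'\in V_{t-1}$ and $t$ odd.

Give all other processors to the holder of $f_B$. The function $f_t$ affects only the leaf rows at level $t$ and the columns $y$ which occur in them. Each player therefore knows the initial data of all of his processors.

The only nonzeros that join processors of different players lie in the triangle rows of dyadic intervals of length two. There is one such nonzero for each triple of claims, so there are at most $Tq^6/2$ in total. Their positions do not depend on $f_A$ or $f_B$.

The players simulate a round by one message each, the holder of $f_A$ speaking first. A message contains the words which cross these nonzeros, together with the combination of that player's contributions to the global reduction.

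The holder of $f_B$ owns $y(o_0,\top)$ and $y(o_1,\top)$. He appends to his last message a bit saying which of the two outputs is smaller. By Lemma 2 this bit is the parity of $p_T$ whenever the returned point satisfies (2.2), and in particular whenever it is accepted.

The protocol has $T-2$ messages and transmits at most

$$2RB\,(Tq^6/2+1)+1\le T^2q^6B\le q^9$$

bits. By averaging, we can fix its random bits so that it succeeds with probability at least $2/3$ for uniformly random $f_A,f_B$. Proposition 1 requires $\Omega(N/T)$ bits, and $N/T\ge q^{10}$. This is a contradiction for large $T$.

Thus $R\ge T/2$. By (5.1) and (5.2), $T/2$ is at least a constant multiple of $n^{1/(14\kappa)}$. For large $n$ this exceeds $n^{1/(15\kappa)}=n^\gamma$. ∎

For $M=3$ and $\phi=0.01$ we have $\kappa<1.09$, so $\gamma>1/17$.

Like the stepsize rule of [9], Theorems 1 and 2 measure sparsity by rows only. Long columns can be removed at the cost of a smaller tolerance.

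**Corollary 1.** *Fix $0<\sigma\le1$. There is $\gamma'>0$ such that, for infinitely many $n$, there is a family as in Theorem 2(a) with $M=3$ and at most three nonzeros per column, for which the following holds. With $\phi\le\gamma'/\log_2n$, every Jacobi-type method with $B\le n^{\gamma'}$ needs at least $n^{\gamma'}$ rounds to return an accepted point with probability $2/3$ on each member.*

*Proof.* Start from the family of Theorem 2 for $M=3$ and relative tolerance $1/5$, which corresponds to the factor $3/2$. Let it have $n_0$ columns, and put $D=\lceil\log_2n_0\rceil$. The proof of that theorem used only (2.2). It thus applies to any method which returns a point of the box with

$$S_i^\pm\le\tfrac32S_i^\mp+1\qquad\text{for all }i. \tag{5.3}$$

Multiply $b$ and $u$ by $9D+2$. Replace each column having $s$ nonzeros by a binary tree of copies, with $s$ leaves and height at most $D$. Equate each copy to its parent by a two-term row, and use one leaf in each of the $s$ original rows.

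The new problem is feasible and has at most three nonzeros per column. Its number of columns satisfies $n_0\le n\le6n_0$ and is the same throughout the family. Also $m\le n$, and $W\le n$ for large $n$. An original column processor can simulate its whole tree, if the leaf used in row $i$ for column $j$ is labelled $(i,j)$. A method for the new problems therefore gives one for the old problems, with the same word length and number of rounds.

Let $\phi\le1/(24D)$. Then $\ln K\le3\phi$, so $K^{2D+1}\le e^{3/8}<3/2$. At an accepted point, a root value $x_j$ and any of its leaf values $x_j'$ satisfy

$$x_j'\le K^D(x_j+D),\qquad x_j\le K^D(x_j'+D).$$

Combining these with (2.2) for an original row, we obtain for the root values

$$S_i^\pm(x)\le K^{2D+1}\big(S_i^\mp(x)+6D+1\big)\le\tfrac32S_i^\mp(x)+9D+2 .$$

Hence $x/(9D+2)$ satisfies (5.3) for the original problem. The assertion follows for sufficiently small $\gamma'$. ∎

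In particular, with $B=O(\log n)$ no bound on the number of rounds can be polynomial in $1/\phi$, $\log n$ and $\log W$. This is so even for matrices with three nonzeros in each row and column.

## 6. Other models of computation

### 6.1 Unlimited word length

The next result averages exact solutions of local subproblems, as Kuhn, Moscibroda and Wattenhofer [10] did for packing and covering. Slowly varying weights, related to the interpolation in [1], allow us to handle both signs.

**Theorem 3.** *If the word length is unlimited, then for every $\phi\in(0,1)$ an accepted point can be found in $O(\phi^{-1}\log(nMW/\phi))$ rounds.*

*Proof.* Put $\lambda=e^{-\phi/7}$. Then $\lambda^{-7}\le K$, $\lambda^{-3}\le2$ and $1-\lambda\ge\phi/8$. Let $R$ be the least integer with

$$3nMW\lambda^R\le1-\lambda .$$

Call two columns adjacent if they share a row, and let $\rho$ be the resulting distance.

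Each column $v$ collects the data of all rows which meet a column within distance $R$ of it. It finds a point $x^{(v)}$ of the box which satisfies these rows exactly, with $x_j^{(v)}=l_j$ for the columns not occurring in them. Such a point exists because (1.1) is feasible. Define

$$\omega_v(j)=\begin{cases}\lambda^{\rho(v,j)}&\text{if }\rho(v,j)\le R,\\0&\text{otherwise,}\end{cases}\qquad Z_j=\sum_v\omega_v(j)\ge1,\qquad\pi_v(j)=\frac{\omega_v(j)}{Z_j}.$$

Column $j$ outputs $x_j=\sum_v\pi_v(j)x_j^{(v)}$, which lies in $[l_j,u_j]$. All this takes $O(R)$ rounds.

For adjacent $j,j'$ we have $\omega_v(j)\le\lambda^{-1}\omega_v(j')+\lambda^R$, and likewise with $j$ and $j'$ exchanged. Summation gives $Z_{j'}\le\lambda^{-1}Z_j+n\lambda^R\le\lambda^{-2}Z_j$. Therefore

$$\pi_v(j)\le\lambda^{-3}\pi_v(j')+\lambda^R. \tag{6.1}$$

Fix a row $i$ and a column $j_0$ occurring in it. (An empty row has $b_i=0$ and needs no attention.) The point $\hat x=\sum_v\pi_v(j_0)x^{(v)}$ satisfies row $i$ exactly. By (6.1), for every column $j$ of this row,

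$$x_j\le\lambda^{-3}\hat x_j+n\lambda^Ru_j,\qquad\hat x_j\le\lambda^{-3}x_j+n\lambda^Ru_j .$$

With $E=nM\lambda^R\sigma W\le(1-\lambda)\sigma/3$ we conclude that

$$S_i^\pm(x)\le\lambda^{-3}S_i^\pm(\hat x)+E=\lambda^{-3}S_i^\mp(\hat x)+E\le\lambda^{-6}S_i^\mp(x)+3E\le\lambda KS_i^\mp(x)+(1-\lambda)\sigma .$$

This implies (2.1). ∎

### 6.2 General parallel algorithms

Now let the whole problem be stored in a common memory. For rational data with $W\le n$, fixed $M$ and fixed $\phi>1-2/M$, the method of Section 3 runs in polylogarithmic time on polynomially many processors. Uniform deterministic parallel algorithms with these resources can be simulated in polylogarithmic space [2]. The following theorem therefore excludes them below the threshold, unless PSPACE = EXP.

**Theorem 4.** *Fix $M\ge3$, $0<\phi<1-2/M$ and $0<\sigma\le1$. Suppose that a deterministic algorithm with polylogarithmic work space outputs an accepted rational point for every feasible problem of the form described in Theorem 2(a). Then every language in P can be decided in polylogarithmic space, and PSPACE = EXP.*

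*Proof.* Consider a circuit with gates $1,\dots,T$, where $T=2^k$. Each gate is a constant or the NAND of two earlier gates. Let $g_t\in\{0,1\}$ be the value of gate $t$. Computing $g_T$ is P-complete under logarithmic-space reductions [11].

Put $d=2k$. Let $q$ be the least prime exceeding $T^C$, where the integer $C=C(M,\phi)$ is large enough to ensure (4.4) for all $k\ge2$.

Let $e_t\in\{0,1\}^k$ be the binary expansion of $t-1$. Let $\chi_t$ be the multilinear polynomial on $\mathbb F_q^k$ which equals $1$ at $e_t$ and $0$ at the other points of $\{0,1\}^k$. Define

$$F_t=\sum_{s\le t}g_s\chi_s .$$

Then $F_0=0$, the degree of $F_t$ is at most $k$, and $F_t(e_s)=g_s$ for $s\le t$.

For $0<t<T$ the claims in $V_t$ are the statements "$F_t(\eta)=a$", where $\eta\in\mathbb F_q^k$ and $a\in\mathbb F_q$. The claim $o_\beta$ is "$F_T(e_T)=\beta$". Statements about $F_0$ are identified with $\top$ or $\bot$ as before.

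Suppose that gate $t$ has inputs $s',s''$. For $\eta\in\mathbb F_q^k$ let $\Gamma$ be the curve of degree at most two with $\Gamma(0)=\eta$, $\Gamma(1)=e_{s'}$ and $\Gamma(2)=e_{s''}$. For each univariate polynomial $p$ of degree at most $d$, we form the argument with conclusion

$$F_t(\eta)=p(0)+\big(1-p(1)p(2)\big)\chi_t(\eta)$$

and premises "$F_{t-1}(\Gamma(r))=p(r)$" for $r\in\mathbb F_q$. For a constant gate we take $\Gamma\equiv\eta$ and replace $1-p(1)p(2)$ by the constant. At level $T$ we keep only the arguments with $\eta=e_T$ whose conclusion is $o_0$ or $o_1$.

The polynomial $p=F_{t-1}\circ\Gamma$ has degree at most $d$, and it gives a true conclusion with true premises. Any other $p$ agrees with it at no more than $d$ points. Conditions (a)–(c) of Section 4 follow.

The associated problem has $n=2^{O(k^2)}$ columns, and $W=dq/\sigma\le n$ for large $k$. Its rows and columns have names of $O(k^2)$ bits. Any of its entries can be computed from the circuit in space $O(k^2)$.

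We run the assumed algorithm on this problem, recomputing input and output bits whenever they are needed. We then compare $y(o_0,\top)$ with $y(o_1,\top)$. By Lemmas 1 and 2 this determines $g_T$, in space polynomial in $k=\log_2T$.

Finally, padding the inputs of a language in EXP to exponential length gives a language in P. The first assertion then places the original language in PSPACE. ∎

## 7. Conclusions

For feasible problems with bounded nonnegative variables, at most $M\ge3$ terms per row and $W\le n$, the parallel cost of the primal test (1.2) changes abruptly at $\phi=1-2/M$. Above this tolerance, replacing a sum by its largest term is accurate enough, and logarithmically many iterations suffice. Below it, the test sees enough of each sum to enforce a long sequential computation, and every Jacobi-type method with short messages needs polynomially many iterations.

The tolerances used in [9] lie far below the threshold for every $M\ge3$. The slow growth of solution times reported there must therefore depend on properties of the test problems beyond row sparsity and range. No change of stepsizes, scaling or line search can turn it into a polylogarithmic worst-case guarantee.

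The lower bounds are asymptotic, and we have not optimized their exponents. We have not settled the case $\phi=1-2/M$, nor the case of a fixed tolerance when columns as well as rows have boundedly many nonzeros. Theorems 1 and 3 do not cover variables of unrestricted sign, or the dual part of the stopping test when $c\ne0$.

## References

[1] A. Bernstein, A. Gupta and Z. Wang, "Distributed load balancing on unrelated machines", arXiv:2607.10075, 2026.

[2] A. Borodin, "On relating time and space to size and depth", *SIAM Journal on Computing* 6 (1977) 733–744.

[3] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg and R. Wattenhofer, "Distributed verification and hardness of distributed approximation", *SIAM Journal on Computing* 41 (2012) 1235–1265.

[4] D. Dobkin, R.J. Lipton and S. Reiss, "Linear programming is log-space hard for P", *Information Processing Letters* 8 (1979) 96–97.

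[5] U. Feige and J. Kilian, "Making games short", *Proceedings of STOC*, 1997.

[6] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions", *Transactions of the AMS* 356 (2004) 4931–4950.

[7] S. Goldwasser, Y.T. Kalai and G.N. Rothblum, "Delegating computation: interactive proofs for muggles", *Journal of the ACM* 62 (2015).

[8] Y.T. Kalai, R. Raz and O. Regev, "On the space complexity of linear programming with preprocessing", *Proceedings of ITCS*, 2016.

[9] M. Kallio, A. Ruszczyński and S. Salo, "A regularized Jacobi method for large-scale linear programming", working paper WP-93-61, IIASA, Laxenburg, 1993.

[10] F. Kuhn, T. Moscibroda and R. Wattenhofer, "The price of being near-sighted", *Proceedings of SODA*, 2006.

[11] R.E. Ladner, "The circuit value problem is log space complete for P", *SIGACT News* 7 (1975) 18–20.

[12] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming", *Proceedings of STOC*, 1993.

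[13] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems", *Journal of the ACM* 39 (1992) 859–868.

[14] X. Mao, G. Yang and J. Zhang, "Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing", *Proceedings of ITCS*, 2025; arXiv:2411.10996.

[15] N. Megiddo, "A note on approximate linear programming", *Information Processing Letters* 42 (1992) 53.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited", *SIAM Journal on Computing* 22 (1993) 211–219.

[17] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides", *Numerische Mathematik* 6 (1964) 405–409.

[18] M. Serna, "Approximating linear programming is log-space complete for P", *Information Processing Letters* 37 (1991) 233–236.

[19] B. Sofranac, A. Gleixner and S. Pokutta, "Accelerating domain propagation: an efficient GPU-parallel algorithm over sparse matrices", arXiv:2009.07785, 2020.

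[20] T. de Vos, L. Wennmann, M. Baumecker, Y. Maus and F. Schager, "Distributed Santa Claus via global rounding", arXiv:2604.27983, 2026.

[21] A. Yehudayoff, "Pointer chasing via triangular discrimination", *Combinatorics, Probability and Computing* 29 (2020) 485–494.

[22] N.E. Young, "Sequential and parallel algorithms for mixed packing and covering", *Proceedings of FOCS*, 2001; arXiv:cs/0205039.
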